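# THE ACTIVE CONSTRAINTS OF GAUSSIAN COMBINED SEMI-INFINITE AND SEMI-DEFINITE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which constraints are active at the solution of a random combined semi-infinite and semi-definite programming problem. The matrix variable ranges over a bounded set, the objective has a density, and the entries of the semi-infinite constraint are independent multiples of copies of one Gaussian process. On a finite grid, we find the law of the active set exactly. When the process is the Gaussian power series on a compact interval in $(-1,1)$, we also treat the semi-infinite problem. Up to the probability of infeasibility, its active set has a law that depends only on the interval. Under this law each endpoint is active with probability $1/4$, and the interior active points form a Pfaffian point process with an explicit kernel. As the hyperbolic length $L$ of the interval grows, their number is asymptotically normal with mean $(1/(2\pi)+1/\pi^2)L$ and variance $4L/(3\pi^2)$.

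## 1. Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, and $A\bullet B=\operatorname{tr}(AB)$. Li, Yang, Teo and Wu [8] gave a discretisation algorithm for the problem (SISDP):

$$\sup C\bullet X\quad\text{s.t.}\quad A_i\bullet X=a_i\ (i=1,\dots,l),\quad B(t)\bullet X\le b(t)\ (t\in T),\quad X\succeq0 .$$

They tested it on matrices whose entries are random polynomials in $t$. The algorithm adds one constraint at a time, yet the number of subproblems did not grow with $n$. This suggests a question about the problems themselves. *How many of the infinitely many constraints are active at the solution, and where do they lie?*

We study this question for the problem

$$\max\ c\cdot x\quad\text{s.t.}\quad x\in\Delta,\qquad F(t)\cdot x\ge0\quad(t\in T).\tag{$P_T$}$$

The following assumptions hold throughout.

- The set $\Delta\subset\mathbb R^d$ is nonempty, compact, convex and semi-algebraic, and $0\notin\Delta$.
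- The coordinates of $F$ are independent copies of a centred Gaussian process $f$.
- The vector $c$ has a density and is independent of $F$.

Almost every linear function has a unique maximiser on a given compact convex set. So, when $(P_T)$ is feasible, it almost surely has a unique solution $x^*$. Its *active set* is $\{t\in T:F(t)\cdot x^*=0\}$.

EXAMPLE 1.1. The semi-infinite eigenvalue problem of [8] minimises $\lambda_{\max}(A_0+\int_Tu(t)A(t)\,dt)$ over controls $u\ge0$. Its dual is

$$\max A_0\bullet X\quad\text{s.t.}\quad A(t)\bullet X\ge0\ (t\in T),\quad I\bullet X=1,\quad X\succeq0.\tag{$D_\lambda$}$$

Let $A_{ij}(t)=\sigma_{ij}f_{ij}(t)$ for $i\le j$, where $\sigma_{ij}>0$ and the $f_{ij}$ are independent copies of $f$. Let $A_0$ be independent of these and have a density. The substitution $x_{ii}=\sigma_{ii}X_{ii}$, $x_{ij}=2\sigma_{ij}X_{ij}$ $(i<j)$ gives a problem $(P_T)$. By complementary slackness, an optimal impulsive control can act only at active points.

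EXAMPLE 1.2. In (SISDP), suppose that $\{X\succeq0:A_i\bullet X=a_i\}$ is fixed, nonempty and bounded. Generate $B(t)$, $b(t)$ and $C$ in the same way. We obtain $(P_T)$ by taking $x$ to be a rescaling of $(X,1)$. The last coordinate of $c$ does not affect the solution, so it may be taken Gaussian.

Our explicit formulae concern the *power series model*

$$f(t)=\sum_{j\ge0}g_jt^j,\qquad T=[T_1,T_2],\quad -1<T_1<T_2<1,\tag{1.1}$$

where the $g_j$ are independent standard normal variables. This is the Gaussian, infinite-degree form of the test data in [8]. Put $L=\operatorname{artanh}T_2-\operatorname{artanh}T_1$. In this model we determine the limiting law of the active set of $(D_\lambda)$ as $n\to\infty$. Its mean cardinality is

$$\frac9{16}+\frac L{2\pi}+\frac{\log\cosh L}{\pi^2}-\frac{\arcsin^2(\operatorname{sech}L)}{4\pi^2}.\tag{1.2}$$

The deterministic theory bounds the number of points needed in a dual solution by the number of variables [6], which here is of order $n^2$. Random programs with finitely many independent constraints have been analysed through sign symmetry [13, 10] and conic integral geometry [1, 2]. Section 2 follows this tradition and uses the angle products of McMullen [12].

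For dependent Gaussian constraints, Götze, Kabluchko and Zaporozhets [4] express absorption probabilities through conic intrinsic volumes. Kato and Kuriki [7] compute these volumes for nonnegative polynomials of degree at most four. Intrinsic volumes do not locate the active points, however, and on an interval they do not count them either (see Remark 5.1). The closest exact description of a random contact set known to us is Groeneboom's [5], for the concave majorant of Brownian motion. It relies on the Markov structure, which (1.1) lacks.

Our main external tools are two identities of Matsumoto and Shirai [9], who proved that the real *zeros* of (1.1) form a Pfaffian process. The active points form a different process, with a different intensity.

Section 2 treats finite grids for arbitrary $f$. Section 3 finds the Pfaffian structure for the power series model, and Section 4 passes from grids to the interval. Section 5 counts the active points and returns to the eigenvalue problem.

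## 2. Discretised problems

Let $E$ be a finite index set. On $E$ we may write $f(t)=\gamma(t)\cdot g$, where $g$ is a standard Gaussian vector. For $S\subset E$, let $U$ be the span of $\gamma(S)$, and let $g_U$ and $g_{U^\perp}$ be the components of $g$. Define

$$p(S)=\mathbb P\{g_U\in\operatorname{cone}\gamma(S)\}\ \mathbb P\{\gamma(t)\cdot g_{U^\perp}>0\text{ for all }t\in E\setminus S\}.\tag{2.1}$$

If $S$ indexes the generators lying in a face of $\operatorname{cone}\gamma(E)$, this is the product of the internal and external angles of that face. Otherwise it is zero. Hence $p$ is a probability law on the subsets of $E$ [12]. It does not involve $d$, $\Delta$ or $c$.

Let $\beta_k$ be the probability that the kernel of a standard Gaussian $k\times d$ matrix meets $\Delta$, with $\beta_0=1$.

THEOREM 2.1. *For every $S\subset E$,*

$$\mathbb P\{(P_E)\text{ is feasible and has active set }S\}=\beta_k\,p(S),\qquad k=\dim U.$$

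PROOF. Write $F(t)=\Xi\gamma(t)$ with $\Xi$ a standard Gaussian matrix. Let $G:\mathbb R^d\to U$ be $\Xi^T$ followed by the projection onto $U$. The set $\Delta\cap\ker G$ is nonempty with probability $\beta_k$. On this event let $x_S$ be the almost surely unique maximiser of $c\cdot x$ over that set.

Partition $\Delta$ into finitely many smooth manifolds. Since $0\notin\Delta$, the map $G\mapsto Gx$ is onto $U$ for each $x\in\Delta$. By the parametric transversality theorem, almost every $G$ maps the tangent space of each manifold, at each of its points in $\ker G$, onto $U$. In particular, $0$ is interior to $G(\Delta)$ in $U$.

There is therefore a multiplier $u\in U$ such that $x_S$ maximises $c\cdot x+u\cdot Gx$ over $\Delta$. It is unique, because $c+G^Tu$ must vanish on the tangent space at $x_S$. If $k\ge1$, then $u\ne0$ almost surely, since the maximiser of $c\cdot x$ over $\Delta$ is independent of $G$ and so lies outside $\ker G$.

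We claim that the active set is $S$ if and only if

(a) $\Delta\cap\ker G\neq\emptyset$;

(b) $u\in\operatorname{cone}\gamma(S)$;

(c) $F(t)\cdot x_S>0$ for all $t\in E\setminus S$.

Sufficiency is weak duality. Conversely, suppose that the active set is $S$. Then $x^*=x_S$, and by convexity $x^*$ remains optimal when the constraints outside $S$ are dropped. As $0$ is interior to $G(\Delta)$, the reduced problem has a multiplier in $\operatorname{cone}\gamma(S)$. By uniqueness it equals $u$.

Replacing $G$ by $OG$, for an orthogonal map $O$ of $U$, preserves the law of $G$, its kernel and $x_S$. It changes $u$ to $Ou$. Hence, given (a), the probability of (b) is the first factor in (2.1). Given $c$ and $G$, the vector $\Xi^Tx_S/\|x_S\|$ is standard Gaussian in $U^\perp$. So the conditional probability of (c) is the second factor. ∎

If $\Delta$ is the standard simplex in $\mathbb R^n$, Wendel's theorem [13] gives

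$$1-\beta_k=2^{1-n}\sum_{j<k}\binom{n-1}{j}\le 2^{k}(3/4)^{n-1}.\tag{2.2}$$

For $(D_\lambda)$, the number $\beta_k$ is at least as large, as is seen by restricting to diagonal $X$.

REMARK 2.1. Take polynomials of degree six on $[1,3]$, as in [8], but with Gaussian coefficients. Then $k\le7$. By (2.2), on every grid and for every $n\ge40$, the law of the active set of the discretised problem $(D_\lambda)$ is within $10^{-5}$ of $p$ in total variation. This accords with the independence of $n$ observed in [8], although it concerns the solution rather than the path of the algorithm.

## 3. The Pfaffian structure

From now on, $f$ is the series (1.1). We use the coordinate $y=\operatorname{artanh}t$, in which the correlation of $f$ at $y$ and $z$ is $\operatorname{sech}(z-y)$. Put

$$\omega(y)=\frac1{2\pi}\int_0^y\operatorname{sech}w\,dw=\frac{\arcsin(\tanh y)}{2\pi}.$$

Let $E$ consist of $t_1<\dots<t_m$, where $m\ge2$, and identify it with $\{1,\dots,m\}$. Define skew-symmetric matrices $W$ and $D$ by

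$$W_{ij}=\omega(y_j-y_i),\qquad D_{i,i+1}=1=-D_{i+1,i},$$

the other entries of $D$ being zero. Let $\mathbf 1$ be the vector of ones, and let $e=e_1+e_m$.

THEOREM 3.1. *In the power series model, let $S$ have law $p$. For every $\Lambda\subset E$,*

$$\mathbb P\{\Lambda\subset S\}=\operatorname{Pf}\left[\begin{pmatrix}K^{11}_{ij}&K^{12}_{ij}\\-K^{12}_{ji}&-D_{ij}\end{pmatrix}\right]_{i,j\in\Lambda},$$

*where*

$$K^{11}=W+WDW-\tfrac14(\mathbf 1e^TW+We\mathbf 1^T),\qquad K^{12}=\tfrac14\mathbf 1e^T-WD.$$

PROOF. *Step 1: angles as sign probabilities.* Fix $S$ and put

$$B_S(t)=\prod_{k\in S}\frac{t-t_k}{1-tt_k},\qquad \varepsilon_i=(-1)^{\#\{k\in S:\,k>i\}}.$$

Thus $\varepsilon_i$ is the sign of $B_S'(t_i)$ for $i\in S$, and the sign of $B_S(t_i)$ for $i\notin S$.

The covariance of $f$ on $S$ is the Cauchy matrix $\Sigma=[(1-t_it_j)^{-1}]$. The classical formula for its inverse is

$$(\Sigma^{-1})_{ij}=\frac{\Sigma_{ij}}{B_S'(t_i)B_S'(t_j)}.$$

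The coordinates of $g_U$ in the basis $\gamma(S)$ have covariance $\Sigma^{-1}$. Also, $f$ conditioned to vanish on $S$ has the law of $B_Sf$ [9, Lemma 4.2]. Therefore

$$p(S)=\mathbb P\{\varepsilon_if(t_i)>0,\ i\in S\}\ \mathbb P\{\varepsilon_if(t_i)>0,\ i\notin S\}.$$

Let $J_{ij}=\operatorname{sgn}(j-i)$ and $M=J-4W$. For $i<j$ we have $M_{ij}=(2/\pi)\arcsin\operatorname{sech}(y_j-y_i)$. By [9, Theorem 2.6],

$$\mathbb E\prod_{i\in\Gamma}\operatorname{sgn}f(t_i)=\operatorname{Pf}M_\Gamma\qquad(\Gamma\subset E),$$

where Pfaffians of odd order are zero. Writing each indicator as $(1+\varepsilon_i\operatorname{sgn}f(t_i))/2$, we obtain

$$p(S)=2^{-m}\sum_{\Gamma\subset E}\Big(\prod_{i\in\Gamma}\varepsilon_i\Big)\operatorname{Pf}M_{\Gamma\cap S}\operatorname{Pf}M_{\Gamma\setminus S}.\tag{3.1}$$

*Step 2: a product formula.* We use the standard calculus of anticommuting variables [3]. On the exterior algebra of a space with a skew form $\langle\cdot,\cdot\rangle$, define a linear functional by

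$$\mathcal E(1)=1,\qquad \mathcal E(v_1\cdots v_k)=\operatorname{Pf}[\langle v_i,v_j\rangle].$$

It factorises over orthogonal subspaces. Expansion along a row gives $\mathcal E(vP)=\mathcal E(\partial_vP)$, where $\partial_v$ is the antiderivation with $\partial_vw=\langle v,w\rangle$.

Take generators $\psi_i,\chi_i,\ell_i,r_i$ $(1\le i\le m)$ with

$$\langle\psi_i,\psi_j\rangle=M_{ij},\qquad\langle\chi_i,\chi_j\rangle=-M_{ij},\qquad\langle r_i,\ell_{i+1}\rangle=1.$$

All other pairings, apart from those forced by skew symmetry, are zero. Let $\phi_i=\chi_i$ for $i\in S$, and $\phi_i=\psi_i$ otherwise. Moving the $\chi$'s to the front of an ordered product gives

$$\mathcal E\prod_{i\in\Gamma}\phi_i=(-1)^{\#\{(i,k):\,i\in\Gamma,\ k\in\Gamma\cap S,\ i<k\}}\operatorname{Pf}M_{\Gamma\cap S}\operatorname{Pf}M_{\Gamma\setminus S}.$$

Here we used $\binom j2\equiv j/2\pmod 2$ for even $j$. So (3.1) becomes

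$$p(S)=2^{-m}\sum_\Gamma\ \prod_{k\in S\setminus\Gamma}(-1)^{\#\{i\in\Gamma:\,i<k\}}\ \mathcal E\prod_{i\in\Gamma}\phi_i .$$

We claim that this equals

$$p(S)=\mathcal E\prod_{k=1}^m\tfrac12(1+\ell_k\phi_k+\phi_kr_k\mp\ell_kr_k),\tag{3.2}$$

with the minus sign exactly for $k\in S$. A term in the expansion can contribute only if $\ell_1$ and $r_m$ are absent, and $r_k$ occurs precisely when $\ell_{k+1}$ does. These two are then adjacent and contribute the factor $1$. Such terms correspond bijectively to the sets $\Gamma$ of even size on which the $\phi_k$ occur. The monomial $\ell_kr_k$ is selected at $k\notin\Gamma$ exactly when $\Gamma$ has an odd number of elements below $k$. This proves (3.2).

*Step 3: summation over $S$.* Put

$$\delta_k=r_k-\ell_k,\quad\mu_k=r_k+\ell_k,\quad\alpha_k=\tfrac12(\chi_k+\psi_k),\quad\zeta_k=\tfrac12(\chi_k-\psi_k).$$

The $k$th factor in (3.2) is $\frac12(1+(\chi_k-\mu_k/2)\delta_k)$ if $k\in S$, and $\frac12(1+(\psi_k+\mu_k/2)\delta_k)$ otherwise. These two expressions add up to $1+\alpha_k\delta_k$. Since $\delta_k^2=0$, summing over $S\supset\Lambda$ gives

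$$\mathbb P\{\Lambda\subset S\}=\mathcal E\Big(\Theta\prod_{i\in\Lambda}\tfrac12\big(1+(\zeta_i-\mu_i/2)\delta_i\big)\Big),\qquad\Theta=\prod_{k=1}^m(1+\alpha_k\delta_k).$$

We have $\langle\alpha_i,\alpha_k\rangle=\langle\zeta_i,\zeta_k\rangle=0$ and $\langle\zeta_i,\alpha_k\rangle=-M_{ik}/2$. Thus $\partial_{\zeta_i}$ annihilates every $\zeta_k$, $\mu_k$ and $\delta_k$, while

$$\partial_{\zeta_i}\Theta=-\tfrac12(M\delta)_i\,\Theta .$$

We may therefore replace each $\zeta_i$ in turn by $-\frac12(M\delta)_i$. The $\alpha_k$ are then orthogonal to all the remaining variables, so $\Theta$ may be replaced by $1$. Hence

$$\mathbb P\{\Lambda\subset S\}=\mathcal E\prod_{i\in\Lambda}(\tfrac12+\xi_i\delta_i),\qquad\xi=-\tfrac14(M\delta+\mu).$$

This is the Pfaffian of the matrix of pairings of $(\xi_i,\delta_i)_{i\in\Lambda}$, after $\frac12$ is added to each $(\xi_i,\delta_i)$ entry and subtracted from its transpose.

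*Step 4: the kernel.* Let $H_{ij}=|D_{ij}|$. In matrix notation, $\langle\delta,\delta\rangle=-D$, $\langle\mu,\mu\rangle=D$ and $\langle\mu,\delta\rangle=-H$. So

$$K^{12}=\tfrac14(2I+H+MD),\qquad K^{11}=\tfrac1{16}(MDM+MH+HM+D).$$

Comparison of entries shows that

$$JD=\mathbf 1e^T-2I-H,\qquad DJ=(JD)^T,\qquad JH=2J-D-\mathbf 1e^TJ.$$

In particular, $JDJ+JH+HJ+D=0$. Substituting $M=J-4W$ now gives the stated matrices. ∎

Taking the trace of $K^{12}$ gives, for any grid in $T$,

$$\mathbb E|S|=\frac12+2\sum_{i<m}\omega(y_{i+1}-y_i)\le\frac12+\frac L\pi.\tag{3.3}$$

## 4. Convergence analysis

Let $Y_a=\operatorname{artanh}T_a$ for $a=1,2$. Define

$$\begin{aligned}R(y,z)={}&\omega(z-y)+\frac14\sum_{a=1}^2\big[\omega(Y_a-z)-\omega(Y_a-y)\big]\\&+\int_{Y_1}^{Y_2}\big[\omega'(w-y)\,\omega(w-z)-\omega(w-y)\,\omega'(w-z)\big]\,dw.\end{aligned}$$

With subscripts denoting partial derivatives, put

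$$\mathbb K(y,z)=\begin{pmatrix}R&2\omega'(z-y)-R_z\\-2\omega'(z-y)-R_y&R_{yz}+4\omega''(z-y)\end{pmatrix}.\tag{4.1}$$

Let $\mathcal F$ be the event that $(P_T)$ is feasible, and let $Z$ be its active set. Recall that the $k$th correlation function of a point process is the density of the expected number of ordered $k$-tuples of distinct points.

THEOREM 4.1. *In the power series model there is a probability law $Q$ on the finite subsets of $T$, depending only on $T$, with the following properties.*

(i) *For all $\Delta$ and $c$ as in Section 1, the set $Z$ is almost surely finite on $\mathcal F$, and $\mathbb P(\mathcal F\cap\{Z\in\cdot\})\le Q(\cdot)$. In particular, the law of $Z$ given $\mathcal F$ is within $1-\mathbb P(\mathcal F)$ of $Q$ in total variation.*

(ii) *Under $Q$, each endpoint of $T$ is present with probability $1/4$.*

(iii) *Under $Q$, in the coordinate $y$, the interior points have correlation functions*

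$$\rho_k(z_1,\dots,z_k)=\operatorname{Pf}[\mathbb K(z_i,z_j)]_{i,j=1}^k .$$

Let $E_N$ be the grid of $2^N+1$ points in $T$ with spacing $h=2^{-N}L$ in $y$, and let $p_N$ be the law (2.1) on $E_N$. One active point of $(P_T)$ may be represented by neighbouring active grid points. To count it only once, put

$$\hat S=\{i\in S:i-1\notin S\}.$$

LEMMA 4.1. *Let $S$ have law $p_N$.*

(a) *If $\Lambda$ consists of $k$ interior grid points, no two adjacent, then $\mathbb P\{\Lambda\subset S\}\le k^{k/2}(h/\pi)^k$.*

(b) *For each $\theta>1$, we have $\sup_N\mathbb E\theta^{|S|}<\infty$.*

(c) *With probability $1-O(\epsilon)$, uniformly in $N$, the points of $\hat S$ are more than $\epsilon$ apart.*

PROOF. In (a), $D$ vanishes on $\Lambda$, so the Pfaffian in Theorem 3.1 equals $\det K^{12}_\Lambda$. Its entries $W_{i,j+1}-W_{i,j-1}$ are at most $h/\pi$ in modulus. Hadamard's inequality gives the bound.

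Let $S'$ be the set of interior points of $S$ whose indices have a given parity. For $v>0$, part (a) gives

$$\mathbb E(1+v)^{|S'|}\le\sum_k(vL/\pi)^kk^{k/2}/k!<\infty .$$

Now (b) follows from the Cauchy–Schwarz inequality.

Points of $\hat S$ are never adjacent. For (c), apply (a) to the at most $L\epsilon/h^2$ close pairs of nonadjacent interior points, and to the at most $2\epsilon/h$ interior points within $\epsilon$ of an endpoint. ∎

Let $\mathcal F_N$ be the event that $(P_{E_N})$ is feasible, and let $x_N$ and $S_N$ be its solution and active set. By compactness, the events $\mathcal F_N$ decrease to $\mathcal F$. By Theorem 2.1, the law of $S_N$ on $\mathcal F_N$ is dominated by $p_N$.

LEMMA 4.2. *On $\mathcal F$, the set $Z$ is almost surely finite, and the counting measure of $\hat S_N$ converges weakly to that of $Z$, in probability.*

PROOF. On $\mathcal F$, every accumulation point of $(x_N)$ is feasible and optimal for $(P_T)$. Hence $x_N\to x^*$ almost surely. The normalised slack

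$$s_N(t)=F(t)\cdot x_N/\|x_N\|$$

then converges uniformly to a continuous function with zero set $Z$. So $S_N$ eventually lies in any given neighbourhood of $Z$.

We must also show that every point of $Z$ is approached. For $S\subset E_N$, put

$$\kappa_S(t)=\prod_{i\in S}\Big(\frac{t-t_i}2\Big)^2.$$

This polynomial is nonnegative and vanishes on $S$. Its coefficient vector has $\ell^1$ norm, and hence $\ell^2$ norm, at most $1$.

Condition on $c$ and $F|_S$, and suppose that conditions (a) and (b) in the proof of Theorem 2.1 hold. The series $s=F\cdot x_S/\|x_S\|$ has the law of $f$ conditioned to vanish on $S$. Moreover, $S_N=S$ precisely when $s>0$ on $E_N\setminus S$. For $\eta>0$, the Cameron–Martin formula gives, conditionally,

$$\mathbb P\{s>\eta\kappa_S\text{ on }E_N\setminus S\}=\mathbb E\Big[1_{\{s>0\text{ on }E_N\setminus S\}}\,e^{-\eta(\kappa_S,s)-\eta^2\|\kappa_S\|^2/2}\Big],$$

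where $(\cdot,\cdot)$ pairs coefficient sequences.

Write $F(t)=\sum v_jt^j$. If $|S|\le k$, then $(\kappa_S,s)\le(\sum_{j\le2k}\|v_j\|^2)^{1/2}$, and this bound does not depend on $S$. Use $e^{-a}\ge1-a$, remove the conditioning, and sum over $S$. We obtain

$$\mathbb P\{\mathcal F_N,\ |S_N|\le k,\ s_N<\eta\kappa_{S_N}\text{ somewhere on }E_N\}\le\eta\sqrt{d(2k+1)}+\eta^2/2 .$$

By (3.3), we may choose $k$ large and then $\eta$ small so that the following holds on $\mathcal F_N$, outside an event of arbitrarily small probability, uniformly in $N$. We have $|S_N|\le k$, and for $0<\epsilon<1$,

$$s_N(t)\ge\eta(\epsilon/2)^{2k}\quad\text{whenever }t\in E_N\text{ and }|t-t_i|\ge\epsilon\text{ for all }i\in S_N.$$

But $s_N$ tends to zero uniformly at the grid points nearest to the points of $Z$. Thus $S_N\to Z$ in the Hausdorff distance, in probability, with the empty set regarded as isolated. The same is true of $\hat S_N$, because $h|S_N|\to0$ in probability.

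By Lemma 4.1(c), with probability $1-O(\epsilon)$ the set $\hat S_N$ is $\epsilon$-separated, and so has at most $1+L/\epsilon$ points. Hence $Z$ is almost surely finite. Finally, once the Hausdorff distance is less than half the separation of each set, taking nearest points is a bijection between $\hat S_N$ and $Z$. ∎

PROOF OF THEOREM 4.1. (i) By (3.3), the laws of the counting measures of $\hat S$ under $p_N$ are tight. Let $Q$ be any subsequential limit. For bounded continuous $\Phi\ge0$, Lemma 4.2 and Theorem 2.1 give

$$\mathbb E[\Phi(Z)1_{\mathcal F}]=\lim_N\sum_Sp_N(S)\beta_{|S|}\Phi(\hat S)\le\int\Phi\,dQ .$$

This is the required domination. The total variation bound follows on applying it to an event and to its complement. Taking $\Phi=1$ gives

$$1-\mathbb P(\mathcal F)=\lim_N\sum_Sp_N(S)(1-\beta_{|S|}).\tag{4.2}$$

For the simplex in $\mathbb R^n$, this is $O((3/4)^n)$ by (2.2) and Lemma 4.1(b). So $Q$ is the total variation limit of the corresponding laws of $Z$. It is therefore independent of the subsequence and has no multiple points.

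(ii) By Theorem 3.1, an endpoint belongs to $S$ with probability $\frac14+\omega(h)$. It belongs to $\hat S$ with probability $\frac14+O(h)$, by Lemma 4.1(a). The expected number of interior points of $S$ within $\epsilon$ of it is at most $\epsilon/\pi$. Let $N\to\infty$ and then $\epsilon\to0$.

(iii) Let $\Lambda$ consist of grid points converging to distinct interior points $z_1,\dots,z_k$. Then

$$\mathbb P\{\Lambda\subset\hat S\}=\sum_{\Lambda'\subset\Lambda}(-1)^{|\Lambda'|}\,\mathbb P\{\Lambda\cup(\Lambda'-1)\subset S\}.\tag{4.3}$$

We have $K^{11}_{ij}=R_h(y_i,y_j)$, where $R_h$ is obtained from $R$ by replacing the integral with

$$\sum_{a<m}\big[\omega(y_{a+1}-y)\,\omega(y_a-z)-\omega(y_a-y)\,\omega(y_{a+1}-z)\big].$$

By Taylor's formula, $R_h\to R$ uniformly, together with each derivative in $y$ and $z$. Likewise, for interior $j$, $K^{12}_{ij}/h$ is a difference quotient which converges, with its derivatives, to $2\omega'(z-y)$.

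Consider the Pfaffian for one term of (4.3), with rows and columns labelled $\xi_i,\delta_i$. For $i\in\Lambda\setminus\Lambda'$, replace $\delta_i$ by $\delta_i/h$. For $i\in\Lambda'$, replace $\xi_i$ by $(\xi_i-\xi_{i-1})/h$. These operations divide the Pfaffian by $h^k$, and all entries now converge.

For $i\in\Lambda'$, the rows $\delta_{i-1}$ and $\delta_i$ tend to zero, except for their mutual entry $-D_{i-1,i}=-1$. Bringing these two rows together takes one transposition. So deleting them contributes the factor $+1$.

To describe what remains, introduce symbols $\xi(y)$ and $\tau(y)$ with pairings

$$\langle\xi(y),\xi(z)\rangle=R(y,z),\quad\langle\xi(y),\tau(z)\rangle=2\omega'(z-y),\quad\langle\tau(y),\tau(z)\rangle=0.$$

Pairings with $\xi'$ are defined by differentiation. The limit is the Pfaffian with rows $(\xi,\tau)$ at the points of $\Lambda\setminus\Lambda'$, and rows $(\xi,\xi')$ at the points of $\Lambda'$. By multilinearity, the alternating sum (4.3) replaces these by $(\xi,\tau-\xi')$ at every point. The resulting pairings are the entries of (4.1). Therefore

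$$h^{-k}\,\mathbb P\{\Lambda\subset\hat S\}\to\operatorname{Pf}[\mathbb K(z_i,z_j)].$$

The left side is zero if $\Lambda$ contains adjacent points, and is otherwise bounded by Lemma 4.1(a). Dominated convergence thus identifies the limits of the factorial moment measures in the interior. By the uniform integrability in Lemma 4.1(b), they are the factorial moment measures of $Q$. ∎

## 5. The number of active constraints

### 5.1. Mean and fluctuations

THEOREM 5.1. *Let $Z$ have the law $Q$ of Theorem 4.1. Its interior intensity is*

$$\rho_1(y)=\frac1{2\pi}+\frac1{4\pi^2}\sum_{a=1}^2\Big[2\tanh d_a+\operatorname{sech}d_a\,\arcsin(\operatorname{sech}d_a)\Big],\qquad d_a=|y-Y_a|,$$

*and $\mathbb E|Z|$ is given by (1.2). As $L\to\infty$,*

$$\frac{|Z|-\big(\frac1{2\pi}+\frac1{\pi^2}\big)L}{\sqrt L}\ \Longrightarrow\ N\Big(0,\frac4{3\pi^2}\Big).\tag{5.1}$$

PROOF. We have $\rho_1(y)=1/\pi-R_z(y,y)$. Integration by parts gives

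$$R_z(y,y)=\frac1{2\pi}-\sum_a\big(\tfrac14-\omega(d_a)\big)\omega'(d_a)-2\sum_a\int_0^{d_a}\omega'(w)^2\,dw .$$

Since $\frac14-\omega(w)=\arcsin(\operatorname{sech}w)/(2\pi)$ for $w\ge0$, the formula for $\rho_1$ follows. To obtain (1.2), integrate it using $\frac d{dw}\arcsin(\operatorname{sech}w)=-\operatorname{sech}w$, and add $\frac12$ for the endpoints.

For (5.1), discard the points within $L^{1/4}$ of an endpoint. Their expected number is $O(L^{1/4})$. On the remaining window, $\mathbb K$ differs by $O(e^{-L^{1/4}})$ from the kernel obtained by setting $Y_1=-\infty$ and $Y_2=\infty$.

That kernel is a function of $z-y$. With $\nu=\pi^{-1}\operatorname{sech}$, it is

$$\begin{pmatrix}R_\infty&b\\-b&2\nu'-R_\infty''\end{pmatrix},\qquad R_\infty'=\frac{\nu-\nu*\nu}2,\quad b=\frac{\nu+\nu*\nu}2 .$$

The function $R_\infty$ is odd, and $\int R_\infty'=0$ because $\int\nu=1$. Hence all four entries decay exponentially.

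The $k$th factorial cumulant density consists of those terms of the Pfaffian whose pairings link all $k$ points. Its integral over the window is therefore $O(L)+O(L^ke^{-L^{1/4}})$. So every cumulant of the count is $O(L)$.

The variance divided by $L$ tends to

$$b(0)-\int\big[R_\infty(2\nu'-R_\infty'')+b^2\big]=b(0)+\int(\nu^2-2b^2).$$

Here we integrated by parts and used $b=\nu-R_\infty'$. The Fourier transform of $\nu$ is $\operatorname{sech}(\pi w/2)$. Hence the convolution powers satisfy $m_k:=\nu^{*k}(0)=\pi^{-2}\int\operatorname{sech}^k$, which gives

$$m_1=\frac1\pi,\qquad m_2=\frac2{\pi^2},\qquad m_3=\frac1{2\pi},\qquad m_4=\frac4{3\pi^2}.$$

The limiting variance is

$$\tfrac12(m_1+m_2)+m_2-\tfrac12(m_2+2m_3+m_4)=\frac4{3\pi^2}.$$

After scaling by $\sqrt L$, the cumulants of order three and higher tend to zero. This proves (5.1). ∎

REMARK 5.1. By (3.3), the mean number of active grid constraints under $p$ tends to $\frac12+L/\pi$ as the mesh tends to zero. This is the mean of the intrinsic volume distribution of the limiting cone. The ratio of (1.2) to this number tends to

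$$\frac12+\frac1\pi=0.818\ldots\qquad(L\to\infty).$$

Thus, on long intervals, fine discretisations have about 22 per cent more active constraints than the semi-infinite problem. Refining the grid does not remove the excess.

### 5.2. The semi-infinite eigenvalue problem

COROLLARY 5.1. *Consider $(D_\lambda)$ as in Example 1.1, in the power series model.*

(a) *For fixed $T$, the problem is infeasible with probability $O((3/4)^n)$. Given feasibility, the law of its active set is within $O((3/4)^n)$ of $Q$ in total variation, and the expected number of active points tends to (1.2).*

(b) *Suppose that $\sigma_{ii}=\sqrt2$ and $\sigma_{ij}=1$ for $i<j$. Let $T$ vary with $n$ so that $L\to\infty$ and $\limsup L/n^2<\pi/4$. Then the problem is feasible with probability tending to $1$, and its number of active points satisfies (5.1).*

PROOF. (a) The first two assertions follow from (2.2), (4.2), Lemma 4.1(b) and Theorem 4.1(i). The measures $\mathbb P(\mathcal F\cap\{Z\in\cdot\})$ are dominated by $Q$ and their masses tend to $1$, so the means converge.

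(b) With this normalisation, the map $X\mapsto x$ is a multiple of an isometry. The semi-definite cone has statistical dimension $n(n+1)/4$. By [2, Theorem I], for each fixed $\epsilon>0$, a uniformly random subspace of codimension at most $(1-\epsilon)n^2/4$ meets it nontrivially with probability tending to $1$. So $\beta_k\to1$ uniformly for $k\le(1-\epsilon)n^2/4$.

Under $p_N$, the variable $|S|$ follows the intrinsic volume distribution of a cone. Hence $\operatorname{Var}|S|\le2\,\mathbb E|S|$ by [11, Theorem 4.5]. For small $\epsilon$, (3.3) and Chebyshev's inequality give $|S|\le(1-\epsilon)n^2/4$ with probability tending to $1$, uniformly in $N$. By (4.2), $\mathbb P(\mathcal F)\to1$. Theorems 4.1(i) and 5.1 complete the proof. ∎

## 6. Conclusion

For the Gaussian problems considered here, the order of the matrices affects the active set on a grid only through the factors $\beta_k$. For power series data on a compact interval in $(-1,1)$, the active set of the semi-infinite problem follows a single law, up to the probability of infeasibility. We have computed all its interior correlation functions, its mean size and its fluctuations.

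The formulae of Sections 3–5 require the power series model. For Gaussian polynomials of degree $q$ on a fixed grid in $(1,\infty)$, the substitution $t\mapsto1/t$ shows that $p$ converges to the law of Theorem 3.1 as $q\to\infty$. We have not obtained closed formulae for finite $q$, nor any result for the bounded coefficients used in the experiments of [8].
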